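# FAILURE OF A SCALED GRADIENT METHOD FOR THE GROUND STATES OF ATOMS AND MOLECULES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $H$ be the Schrödinger operator of an atom or molecule with fixed nuclei, and let $\lambda_1$ be its least characteristic value. We ask whether a gradient method, which solves a minimum problem of fixed dimension at each step, can reach $\lambda_1$. For a symmetric matrix $A$, Karush [8] proved the convergence of the process which repeatedly minimizes the Rayleigh quotient on the span of $x, Ax,\dots,A^{s-1}x$. Referring to Hestenes and to Kantorovitch [7], he noted that the case $s=2$ applies also in infinitely many dimensions.

For $H$ the process cannot be used as it stands, since the Coulomb singularities usually give $H\psi$ infinite energy. Nakatsuji [13], [14] met this difficulty with a scaling function $g$ which vanishes at the singularities. Given $\psi_n$, with energy $E_n$, one takes for $\psi_{n+1}$ the function of least energy in the plane spanned by

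$$\psi_n\qquad\text{and}\qquad g\,(H-E_n)\psi_n. \tag{1}$$

This is the gradient method of Hestenes and Karush [6] for the equation $gH\psi=\lambda g\psi$, in the inner product with weight $1/g$. In quantum chemistry it is called the simplest iterative complement (or configuration) interaction method. Its energies decrease, and only characteristic functions are left fixed. On these grounds it has been put forward as a construction of the exact wave function, and it remains the starting point of the free complement method [12], [18].

We shall prove that the iteration fails to give the exact energy. Let $g$ be the product of all electron–nucleus and electron–electron distances, and suppose that $\lambda_1$ is isolated and of finite multiplicity. Start from any Slater function, that is, a finite sum of polynomials times decaying exponentials of the distances. We exclude only the resonant case, in which one of the exponentials decays at exactly the rate belonging to $\lambda_1$. Then, *for every system other than a one-electron atom, the energies converge to a limit strictly greater than* $\lambda_1$. This is Theorem 2 of §6. It holds for each permutation symmetry, and however good the initial approximation may be.

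A one-electron atom is a true exception. There the iteration converges, provided that the initial function has a single exponential and energy below the second level (Theorem 3). Bounded scalings have also been recommended [15]. We show that the bounded factors $r/(1+br)$ lead to failure even for hydrogen, when the initial function is an inexact simple exponential (Theorem 4).

Convergence to a characteristic value is known for matrices [5], [6]. For semibounded operators there is the local theory of Samokish [17], in which the gradient is taken in a metric equivalent to the energy; multiplication by a function does not give such a metric. Caruso and Michelangeli [3] treat unrestarted conjugate gradients for an unbounded operator with quasi-analytic data, by means of a spectral measure. No single spectral measure describes (1), because the operators $g(H-E_n)$ do not commute. We know of no earlier proof or disproof of convergence for (1).

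The cause of the failure is as follows. If there are $M$ distances, then $\psi_n$ has a small part at distance of order $n$ from the nuclei, where $g$ is of order $n^M$. If the energies tended to $\lambda_1$, this part would hold the $n$th step length to the order $n^{-M}$. To prove this we adapt a monotonicity property of steepest descent due to Akaike [2]; see also Forsythe [4]. For $M>1$ the step lengths then have a finite sum. An argument analogous to backward uniqueness for parabolic equations [11] shows that such steps cannot remove the whole error.

Our results concern the two-dimensional iteration and the scalings just named, and they do not estimate the limiting error. They say nothing against the free complement method itself. That is a Rayleigh–Ritz procedure of increasing dimension, whose convergence is a question of completeness [10]. They do show that, for these scalings, its convergence cannot be inferred from that of (1).

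**2. The operator and the scaling.** All functions are real. Let $x=(x_1,\dots,x_N)\in\mathbb R^{3N}$ give the positions of $N$ electrons in the field of one or more nuclei. Let $r_1,\dots,r_M$ be the electron–nucleus and electron–electron distances. Thus $r_a=|\ell_ax-R_a|$, where $\ell_ax$ is $x_i$ or $x_i-x_j$, and $R_a$ is correspondingly a nuclear position or zero. We have $M=1$ only for a one-electron atom. The operator

$$H=-\tfrac12\Delta+V,\qquad V=\sum_a Z_a/r_a, \tag{2}$$

where $Z_a$ is the product of the two charges, is self-adjoint on the Sobolev space $W^{2,2}$ [9].

We restrict $H$ to the range $\mathfrak H\subset L^2$ of an orthogonal projection which is a linear combination of permutations of the electrons. This allows $\mathfrak H=L^2$, as well as the antisymmetry required by the Pauli principle. *Throughout, the least point $\lambda_1$ of the spectrum in $\mathfrak H$ is assumed to be an isolated characteristic value of finite multiplicity.* This is the case for neutral systems and positive ions [19]. Let $\pi$ be the projection on the corresponding characteristic space, and $\gamma>0$ the distance from $\lambda_1$ to the rest of the spectrum.

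A *scaling* is a continuous function $g\ge0$ of at most polynomial growth, invariant under permutations of the electrons, and positive wherever all $r_a$ are positive. A *trial space* is a subspace $\mathcal E$ of $\mathfrak H\cap W^{2,2}$ which is carried into itself by $g$ and by $gH$. Besides the product $\langle f,z\rangle$ and norm $\|f\|$ of $L^2$, we use

$$(f,z)_g=\int \frac{fz}{g}\,dx,\qquad (f,z)_H=\langle f,(H-\lambda_1)z\rangle,$$

with the norm $\|f\|_g$ and the seminorm $\|f\|_H$. Let $\mathcal R$ consist of the $f\in\mathcal E$ with $\|f\|_g<\infty$. It contains $gf$ and $gHf$ for every $f\in\mathcal E$. The operator $T=g(H-\lambda_1+1)$ is symmetric and positive on $\mathcal R$ for the product $(\cdot,\cdot)_g$. We put

$$Q(f)=(f,Tf)_g=\|f\|_H^2+\|f\|^2 .$$

The letters $c$ and $C$ denote positive constants, not always the same.

LEMMA 1. *For $f\in\mathcal R$ we have*

$$\|\pi f\|\le C\|f\|_g,\qquad \|f\|^2\le C\big(\|f\|_H^2+\|f\|_g^2\big). \tag{3}$$

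*Proof.* A function $y$ in the range of $\pi$ decays exponentially; we recall the usual argument [1]. Put $w=\min(e^{\varepsilon|x|},k)$. In the sense of quadratic forms,

$$\gamma\|(1-\pi)wy\|^2\le\|wy\|_H^2=\tfrac12\|y\nabla w\|^2\le\tfrac12\varepsilon^2\|wy\|^2 .$$

For small $\varepsilon$ this gives $\|(1-\pi)wy\|\le\frac14\|wy\|$. Since $\pi$ has finite rank, splitting $wy$ at a large sphere gives $\|\pi wy\|\le\frac14\|wy\|+C$, with $C$ independent of $k$. Hence $e^{\varepsilon|x|}y\in L^2$. The first inequality now follows from $|\langle f,y\rangle|\le\|f\|_g\|g^{1/2}y\|$, and the second from $\gamma\|(1-\pi)f\|^2\le\|f\|_H^2$.

LEMMA 2. *For $f\ne0$ in $\mathcal R$ and $m\ge1$,*

$$\frac{Q(f)}{\|f\|_g^2}\le\left(\frac{(f,T^mf)_g}{\|f\|_g^2}\right)^{1/m}.$$

Indeed, the Schwarz inequalities for $(\cdot,\cdot)_g$ and $(\cdot,T\cdot)_g$ show that the sequence $(f,T^mf)_g$ is logarithmically convex.

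**3. Slater functions.** In this section $g=r_1r_2\cdots r_M$. A *Slater function* is a finite sum

$$f=\sum_k P_k(x,r_1,\dots,r_M)\,e^{-\phi_k},\qquad \phi_k=\sum_a\alpha_{ka}r_a\ \ge\ c|x|-C, \tag{4}$$

where the $P_k$ are polynomials. With $\phi_k$ we associate the homogeneous function $\Phi_k=\sum_a\alpha_{ka}|\ell_ax|$. It is analytic on the connected open cone $\Omega$ where all $\ell_ax\neq0$. We call the exponents *non-resonant* if, for each $k$,

$$\tfrac12|\nabla\Phi_k|^2+\lambda_1\ \text{ does not vanish identically on }\Omega. \tag{5}$$

For a product or determinant of orbitals with exponents $\alpha_1,\dots,\alpha_N$, this says only that $\frac12\sum\alpha_i^2\ne-\lambda_1$. We fix the exponents for the rest of the section.

Each distance satisfies

$$|\nabla r_a|^2=1\text{ or }2,\qquad r_a\Delta r_a=2|\nabla r_a|^2,\qquad r_a\nabla r_a\ \text{ is affine in }x. \tag{6}$$

By the chain rule, $gH$ therefore acts on each $P_k$ as a differential operator of order two in the variables $(x,r)$, with polynomial coefficients of degree at most $M$. Slater functions are Lipschitz continuous, and their second derivatives are bounded by $C(1+\sum1/r_a)e^{-c|x|}$. Thus those which lie in $\mathfrak H$ form a trial space.

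For a representation (4), let the degree of $f$ be the greatest degree of the $P_k$. Let $[f]_\rho$ be the sum of the absolute values of all their coefficients, a coefficient of degree $j$ being weighted by $\rho^j$.

LEMMA 3. *If $\rho\ge1$ and $f$ has degree at most $\rho$, then*

$$[gf]_\rho+[gHf]_\rho\le C\rho^M[f]_\rho,\qquad \|f\|+\|Hf\|+\sup|\nabla f|\le C^\rho[f]_\rho. \tag{7}$$

*Proof.* Differentiation of a polynomial of degree at most $\rho$ does not increase the weighted sum, while multiplication by a variable multiplies it by $\rho$. This gives the first inequality. Next, each $P_k$, and each of its partial derivatives, is bounded at $(x,r(x))$ by

$$[f]_\rho\Big(1+\frac{C(1+|x|)}{\rho}\Big)^\rho\le[f]_\rho\,\varepsilon^{-\rho}e^{C\varepsilon(1+|x|)}\qquad(0<\varepsilon<1).$$

Fix $\varepsilon$ small. The second inequality follows, since $e^{-c|x|}/r_a\in L^2$.

We shall apply these estimates to products of $n\geq 1$ factors,

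$$f=g(H-E_{n-1})\,\big(\theta_{n-2}-g(H-E_{n-2})\big)\cdots\big(\theta_0-g(H-E_0)\big)\psi. \tag{8}$$

For the present, $E_j$ and $\theta_j$ are arbitrary real numbers subject to

$$|E_j-\lambda_1|\le\eta,\qquad|\theta_j|\le\Theta n^M,\qquad\Theta\ge2. \tag{9}$$

LEMMA 4. *Suppose that the exponents are non-resonant. There is $\eta\in(0,1]$ with the following property. For each Slater function $\psi\ne0$ with these exponents there is a constant $C_1$ such that (8) and (9) imply*

$$\|f\|_g\ge\Theta^{-C_1n}\,n^{Mn}.$$

*Proof.* By (5) and analyticity we can choose $\eta$ so that the inequalities $\big|\frac12|\nabla\Phi_k|^2+\lambda_1\big|>2\eta$ hold, for all $k$, on a non-empty open set $\Omega'\subset\Omega$. The constants below may depend on $\psi$, but not on $n$, $\Theta$, $E_j$ or $\theta_j$.

Let $D$ be the degree of $\psi$. Collecting the terms with the same $\Phi_k$, write $\psi=\sum_\Phi F_\Phi e^{-\Phi}$. For $\omega\in\Omega$ and large positive $t$, the difference $r_a(t\omega)-t|\ell_a\omega|$ extends analytically in $(1/t,\omega)$ to $1/t=0$. Hence, far out along the rays of $\Omega$, each $F_\Phi$ has a convergent expansion $\sum_{j\le D}q_j$, with $q_j$ analytic on $\Omega$ and homogeneous of degree $j$. The expansion may be differentiated term by term. If all its terms vanish, then $F_\Phi e^{-\Phi}$ vanishes identically by analyticity, and we delete that group. Otherwise we call the highest non-zero $q_j$ the leading term.

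The factors in (8) act separately on the groups, by the formula

$$e^{\Phi}g(H-E)(Fe^{-\Phi})=g\Big\{-\big(\tfrac12|\nabla\Phi|^2+E\big)F+\nabla\Phi\cdot\nabla F+\big(\tfrac12\Delta\Phi+V\big)F-\tfrac12\Delta F\Big\}.$$

Every term in braces except the first lowers the degree. Thus the factor of index $j$ multiplies the leading term by

$$\pm\big(\tfrac12|\nabla\Phi|^2+E_j\big)\prod_a|\ell_ax|,$$

whatever the value of $\theta_j$.

Fix $\omega\in\Omega'$ at which the values $\Phi(\omega)$ are distinct and no leading term of $\psi$ vanishes. Write $f(t\omega)=\sum_\Phi G_\Phi(t)e^{-t\Phi(\omega)}$. The $G_\Phi$ are holomorphic for complex $t$ with $|t|\ge t_0$, where $t_0\ge1$ is fixed. The first inequality (7), with $\rho$ a large multiple of $|t|$, gives

$$|G_\Phi(t)|\le\Theta^{Cn}|t|^{Mn+D}\qquad(|t|\ge t_0n). \tag{10}$$

Let $\Phi_*$ be the group for which $\Phi(\omega)$ is least, and let $\nu$ be the degree of its leading term in $\psi$. Then

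$$G_{\Phi_*}(t)=A_nt^{Mn+\nu}W(t),\qquad|A_n|\ge c^n,\qquad W(\infty)=1 .$$

By (10), $|W|\le\Theta^{Cn}$ on the circle $|t|=t_0n$. By the maximum principle the same bound holds outside it.

We use the two-constants theorem [16] in the following form. If a function is holomorphic on the closed unit disc, is bounded there by $K$, and is bounded by $K'$ on $[\frac14,\frac12]$, then its modulus at $0$ is at most $K'^{\,\vartheta}K^{1-\vartheta}$, where $\vartheta\in(0,1)$ is an absolute constant. Apply this to $z\mapsto W(Rn/z)$, with $R\ge t_0$. We obtain a real $t\in[2Rn,4Rn]$ at which $|W(t)|\ge\Theta^{-Cn}$, with $C$ independent of $R$.

At this $t$, by (10), the ratio of the other groups to the group $\Phi_*$ is at most $\Theta^{Cn}t^{D-\nu}e^{-ct}$. This is less than $\frac12$ if $R$ is a sufficiently large fixed multiple of $\log\Theta$. With that choice, $n\le t\le Cn\log\Theta$, and so

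$$|f(t\omega)|\ge\Theta^{-Cn}n^{Mn}.$$

Lemma 3, with $\rho$ a multiple of $n$, gives $\sup|\nabla f|\le\Theta^{Cn}n^{Mn}$. Hence $|f|\ge\frac12|f(t\omega)|$ on a ball of radius $\Theta^{-Cn}$ about $t\omega$. On this ball $g\le\Theta^{Cn}$. Integration over it proves the lemma.

LEMMA 5. *If, in addition, $\psi\in\mathfrak H$, then there is a constant $C_2$ such that (8) and (9) imply*

$$Q(f)\le C_2\,\Theta^{1/2}n^M\|f\|_g^2 .$$

*Proof.* Fix an integer $k\ge4+4C_1$, and put $m=kn$. Apply Lemma 3 with $\rho$ a multiple of $n$ exceeding the degree of $T^{m-1}f$. We find

$$(f,T^mf)_g=\langle(H-\lambda_1+1)f,\,T^{m-1}f\rangle\le C^m\,\Theta^{2n}\,n^{M(2n+m)}.$$

Lemmas 2 and 4 now give $Q(f)/\|f\|_g^2\le C\,\Theta^{(2+2C_1)/k}n^M$, as required.

**4. The iteration procedure.** In this section and the next, $g$ is any scaling and $\mathcal E$ any trial space. Let $\psi_0\in\mathcal E$, and normalize the iterates by $\|\psi_n\|=1$. Put

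$$E_n=\langle\psi_n,H\psi_n\rangle,\qquad e_n=E_n-\lambda_1,\qquad\delta_n=e_n-e_{n+1},\qquad u_n=g(H-E_n)\psi_n .$$

Then

$$(u_n,z)_g=(\psi_n,z)_H-e_n\langle\psi_n,z\rangle\qquad(z\in\mathcal R). \tag{11}$$

If $u_n=0$, we say that the iteration terminates, and we keep $\psi_n$ fixed from then on. Suppose $u_n\neq0$. The function $(H-E_n)\psi_n$ is orthogonal to $\psi_n$ but not to $u_n$. Thus $\psi_n$ and $u_n$ span a plane, and $\psi_n$ is not characteristic relative to it. It follows that $\delta_n>0$ and that, with a suitable choice of sign for $\psi_{n+1}$, there are unique numbers $\theta_n$ and $\kappa_n>0$ such that

$$\theta_n\psi_n-u_n=\kappa_n\psi_{n+1}. \tag{12}$$

We set

$$h_n=\kappa_n\frac{\|u_{n+1}\|_g}{\|u_n\|_g},\qquad B_n(f,z)=\langle f,(H-E_{n+1})z\rangle .$$

LEMMA 6. *If $u_n\ne0$, then*

$$(u_n,u_{n+1})_g=0,\qquad\theta_n\delta_n=\|u_n\|_g^2+\delta_n\langle\psi_n,u_n\rangle,\qquad\theta_n^2\delta_n=B_n(u_n,u_n), \tag{13}$$

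$$\kappa_n\|u_{n+1}\|_g^2=\theta_n\delta_n\langle\psi_n,u_{n+1}\rangle-B_n(u_n,u_{n+1}), \tag{14}$$

$$\big|\,\theta_n\|u_n\|_g^2-\|u_n\|_H^2\,\big|\le(e_n+e_n^{1/2})\,Q(u_n). \tag{15}$$

*Proof.* The minimum property says that $B_n(\psi_{n+1},z)=0$ for $z=\psi_n$ and $z=u_n$. Also $B_n(\psi_n,\psi_n)=\delta_n$, and for $z\in\mathcal R$,

$$B_n(\psi_{n+1},z)=(u_{n+1},z)_g,\qquad B_n(\psi_n,z)=(u_n,z)_g+\delta_n\langle\psi_n,z\rangle .$$

These relations and (12) give (13) and, with $z=u_{n+1}$, (14). From (13) we obtain

$$\theta_n\|u_n\|_g^2=B_n(u_n,u_n)-\theta_n\delta_n\langle\psi_n,u_n\rangle,\qquad|\theta_n\delta_n|\le\delta_n^{1/2}\|u_n\|_H, \tag{16}$$

and (15) follows.

When $\theta_n\ge1$ we use the further notation

$$\tau_n=1/\theta_n,\qquad d_n=\tau_nu_n,\qquad\sigma_n=\tau_n\kappa_n,\qquad p_n=\langle\psi_n,d_n\rangle,\qquad\varepsilon_n=\delta_n^{1/2}.$$

Thus $\tau_n$ is the step length, and (12) and (13) give

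$$\psi_n-d_n=\sigma_n\psi_{n+1},\qquad\tau_n\|u_n\|_g^2=\delta_n(1-p_n),\qquad B_n(d_n,d_n)=\delta_n. \tag{17}$$

LEMMA 7. *Suppose $e_n\to0$. For all large $n$ with $\theta_n\ge1$,*

$$\|d_n\|+|p_n|+|\sigma_n-1|+\|\psi_{n+1}-\psi_n\|\le C\varepsilon_n,\qquad\|d_n\|_g^2\le2\tau_n\delta_n. \tag{18}$$

*Proof.* By (17),

$$\|d_n\|_H^2=\delta_n+e_{n+1}\|d_n\|^2,\qquad\|d_n\|_g^2=\tau_n\delta_n(1-p_n)\le\delta_n(2+\|d_n\|^2).$$

Hence (3) gives $\|d_n\|^2\le C\delta_n+Ce_n\|d_n\|^2$, so that $\|d_n\|\le C\varepsilon_n$ for large $n$. The other estimates follow from this one and (17).

**5. A criterion for failure.** The following theorem reduces our problem to two estimates of growth.

THEOREM 1. *Suppose that the iteration does not terminate. Suppose also that for some $\mu>1$ and some positive constants $C_0,c_0$ we have, with $\Lambda_n=(n+1)^\mu$,*

$$Q(u_n)\le C_0\Lambda_n\|u_n\|_g^2\quad(n\ge0),\qquad h_0h_1\cdots h_{n-1}\ge(c_0\Lambda_n)^n\quad(n\ge1). \tag{19}$$

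*Then $\lim E_n>\lambda_1$.*

For the rest of the section we assume (19) and, contrary to the assertion, that $e_n\to0$. The second condition in (19) controls only a geometric mean. We must first rule out occasional long steps.

LEMMA 8. *For all large $n$ we have $c\Lambda_n\le\theta_n\le C\Lambda_n$ and $\delta_{n+1}\ge c\,\delta_n$.*

*Proof.* Put $v_n=u_n/\|u_n\|_g$, so that $Q(v_n)\le C_0\Lambda_n$. From (14), (15) and (16),

$$\theta_n=\|v_n\|_H^2+o(\Lambda_n),\qquad h_n=-(v_n,v_{n+1})_H+o(\Lambda_n). \tag{20}$$

In particular, $|\theta_n|$ and $h_n$ are at most $C\Lambda_n$.

Call $n$ *good* if $h_n\ge\frac12c_0\Lambda_n$. For a large good $n$, (20) and the Schwarz inequality show that both $\theta_n$ and $\theta_{n+1}$ are at least $c\Lambda_n$. Lemma 7 then applies to both steps, and (17) gives

$$\delta_{n+1}/\delta_n=\tau_n\tau_{n+1}h_n^2\,(1+o(1)).$$

This lies between two positive constants. It is therefore enough to prove that every large $n$ is good.

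Let $n$ be large and good. Multiplying (14) by $\tau_n\tau_{n+1}$, we get

$$-B_n(d_n,d_{n+1})=\sigma_n\tau_{n+1}\|u_{n+1}\|_g^2-\delta_n\langle\psi_n,d_{n+1}\rangle=\delta_{n+1}\big(1+O(\varepsilon_n)\big). \tag{21}$$

By (3), the form $B_n+(\cdot,\cdot)_g$ is non-negative on $\mathcal R$ for large $n$. We have $(d_n,d_{n+1})_g=0$ and $B_n(d_{n+1},d_{n+1})\le\delta_{n+1}$. The Schwarz inequality for this form, with (17) and (18), bounds the left side of (21) by $\varepsilon_n\varepsilon_{n+1}(1+C/\Lambda_n)$. Consequently $\varepsilon_{n+1}\le\varepsilon_n+C\zeta_n$, where $\zeta_n=\delta_n+\Lambda_n^{-2}$, and so

$$|\varepsilon_n-\varepsilon_{n+1}|\le\varepsilon_n-\varepsilon_{n+1}+C\zeta_n. \tag{22}$$

Observe that $\sum\zeta_n<\infty$.

We next evaluate the left side of (21) in another way. Since $d_{n+1}=\psi_{n+1}-\sigma_{n+1}\psi_{n+2}$ and $B_n(d_n,\psi_{n+1})=0$, it equals

$$\sigma_{n+1}\big\{\tau_n(u_n,u_{n+2})_g-\delta_{n+1}\langle\psi_{n+2},d_n\rangle\big\}.$$

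Therefore

$$\sigma_{n+1}\tau_n(u_n,u_{n+2})_g=\sigma_n\tau_{n+1}\|u_{n+1}\|_g^2+\sigma_{n+1}\delta_{n+1}\langle\psi_{n+2},d_n\rangle-\delta_n\langle\psi_n,d_{n+1}\rangle .$$

Divide by the first term on the right, which is $\delta_{n+1}(1+O(\varepsilon_n))$. By the Schwarz inequality the left side becomes at most $h_{n+1}/h_n$. By (18), the two inner products on the right are $p_n+O(\delta_n)$ and $p_{n+1}+O(\delta_n)$. Thus

$$\frac{h_{n+1}}{h_n}\ge1+p_n-\frac{\delta_n}{\delta_{n+1}}\,p_{n+1}-C\delta_n .$$

The right side is $1+O(\varepsilon_n)$, and

$$\big|(\delta_n/\delta_{n+1}-1)\,p_{n+1}\big|\le C|\varepsilon_n-\varepsilon_{n+1}|.$$

Taking logarithms and using (22), we obtain, with fixed constants $C'$ and $C''$,

$$\log\frac{h_{n+1}}{h_n}\ge(p_n-p_{n+1})-C'(\varepsilon_n-\varepsilon_{n+1})-C''\zeta_n. \tag{23}$$

The first two terms telescope and the last is summable. Hence there is $j_0$ such that $h_l\ge\frac12h_j$ whenever $j_0\le j<l$ and the indices $j,\dots,l-1$ are all good.

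Now take any large $n$. By (19) there is $j<n$ with $h_j\ge c_0\Lambda_n$. This index is good, and $j\ge j_0$ because $h_j\le C\Lambda_j$. By induction, $h_l\ge\frac12c_0\Lambda_n$ and $l$ is good for $l=j,\dots,n$. This proves the lemma.

It follows that $\sum_{j\ge n}\tau_j\le Cn^{1-\mu}$ for large $n$. Put $\beta_n=\delta_n/e_n$. Since $e_{n+1}\ge\delta_{n+1}\ge c\delta_n$, there is a constant $\beta\in(0,1)$ such that $\beta_n\le\beta$ for large $n$.

LEMMA 9. *Let $n$ be large. Let $\Gamma\ge\max(1,\beta_n\theta_n)$, and suppose that $\tau_j\Gamma\le\frac12(1+\beta)$ for all $j\ge n$. Then, with $C$ independent of $n$ and $\Gamma$,*

$$1-\Big(\frac{\beta_n\theta_n}{\Gamma}\Big)^{1/2}\le Ce_n^{1/2}\Big\{1+\Gamma\sum_{j\ge n}\tau_j\,\frac{e_j}{e_n}\,\Pi_j\Big\},\qquad\Pi_j=\prod_{l=n}^{j-1}(1-\tau_l\Gamma)^{-1}. \tag{24}$$

*Proof.* Put $S_j=\sigma_n\cdots\sigma_{j-1}$, with $S_n=1$. By (3) and (18), $\|\pi d_j\|\le C(\tau_j\delta_j)^{1/2}$, and these numbers have a finite sum. Since $\sigma_j\pi\psi_{j+1}=\pi\psi_j-\pi d_j$ and $\|\pi\psi_j\|\to1$, we have $S_j\le2$ for all $j\ge n$ when $n$ is large.

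For $m>n$, let $\mathcal V$ be the span of $u_n,\dots,u_{m-1}$. Define a symmetric non-negative operator $L$ on $\mathcal V$ by $(Lz,z')_g=(z,z')_H$. The function

$$w=\psi_n-S_m\psi_m=\sum_{j=n}^{m-1}S_jd_j$$

lies in $\mathcal V$. As $m\to\infty$ we have $\|w\|_H\to e_n^{1/2}$ and $(\psi_n,w)_H\to e_n$. Write $w=w'+w''$, where $w'$ belongs to the characteristic values of $L$ not exceeding $\Gamma$, and $w''$ to the others. Both $\|w'\|_H$ and $\|w''\|_H$ are at most $\|w\|_H$.

Since $\|w''\|_g\le\Gamma^{-1/2}\|w\|_H$, relations (11) and (3) give

$$(\psi_n,w'')_H\le\big(\Gamma^{-1/2}\|u_n\|_g+Ce_n\big)\|w\|_H. \tag{25}$$

To treat $w'$, put $z_n=w'$ and $z_{j+1}=(1-\tau_jL)^{-1}z_j$, the inverse being taken on the subspace where $L\le\Gamma$. Then $\|z_j\|_H\le\Pi_j\|w\|_H$, and (3) gives $\|Lz_j\|\le C\Gamma\|z_j\|_H$. For $n\le j<m$ we have $(u_j,z_{j+1})_H=(u_j,Lz_{j+1})_g$. Hence, by (17) and (11),

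$$\sigma_j(\psi_{j+1},z_{j+1})_H=(\psi_j,z_j)_H+\tau_je_j\langle\psi_j,Lz_{j+1}\rangle .$$

Multiply by $S_j$ and sum. Since $\Pi_{j+1}\le C\Pi_j$, we get

$$(\psi_n,w')_H\le\Big(2e_m^{1/2}\Pi_m+C\Gamma\sum_{j\ge n}\tau_je_j\Pi_j\Big)\|w\|_H. \tag{26}$$

The products $\Pi_m$ are bounded as $m\to\infty$, because $\sum\tau_j<\infty$. Add (25) and (26), let $m\to\infty$, and divide by $e_n$. By (17) and (18),

$$\frac{\|u_n\|_g}{(\Gamma e_n)^{1/2}}=\Big(\frac{\beta_n\theta_n}{\Gamma}\Big)^{1/2}(1-p_n)^{1/2}\le\Big(\frac{\beta_n\theta_n}{\Gamma}\Big)^{1/2}+Ce_n^{1/2},$$

and (24) results.

*Proof of Theorem 1.* We use (24) twice. The first application shows that the errors cannot decrease very fast.

Since $\theta_j\to\infty$, there are arbitrarily large $k$ with $\theta_k\le\theta_j$ for all $j\ge k$. For such a $k$ put $\Gamma_0=\beta\theta_k$ and

$$X_j=e_j\prod_{l=k}^{j-1}(1-\tau_l\Gamma_0)^{-1}\qquad(j\ge k).$$

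Then $X_j\to0$, and $X_{j+1}/X_j=(1-\beta_j)/(1-\tau_j\Gamma_0)$. In particular $X_{k+1}\ge X_k$, so the maximum of the sequence is attained at an index $n+1$ with $n\ge k$. For this $n$,

$$\beta_n\theta_n\le\Gamma_0,\qquad X_j\le X_n/(1-\beta)\quad(j\ge n).$$

Apply (24) with $\Gamma=(1+1/k)\Gamma_0$, which is admissible for large $k$. Replacing $\Gamma_0$ by $\Gamma$ increases the products by a factor of at most

$$\exp\Big\{C(\Gamma-\Gamma_0)\sum_{l\ge k}\tau_l\Big\}\le C.$$

Thus $e_j\Pi_j/e_n\le C$, while $\Gamma\sum_{j\ge n}\tau_j\le Ck$. The left side of (24) is at least $c/k$. We conclude that $e_k\ge e_n\ge ck^{-4}$ for arbitrarily large $k$.

It follows that $\beta_n\le5/n$ for infinitely many $n$, since otherwise $e_k=O(k^{-5})$. For these $n$ apply (24) with $\Gamma=20\theta_n/n$. This is admissible for large $n$, because $\Gamma\to\infty$ and $\tau_j\Gamma\le C/n$ for $j\ge n$. Now $\Gamma\sum_{j\ge n}\tau_j\le C$, and hence $\Pi_j\le C$. Therefore (24) gives $\frac12\le Ce_n^{1/2}$, which contradicts $e_n\to0$.

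**6. The main theorem.** We now combine the criterion with the estimates of §3.

THEOREM 2. *Let $H$ be the operator (2) of an atom or molecule other than a one-electron atom. Suppose that the least point $\lambda_1$ of its spectrum in $\mathfrak H$ is an isolated characteristic value of finite multiplicity. Let $g$ be the product of all electron–nucleus and electron–electron distances, and let $\psi_0\ne0$ be a Slater function in $\mathfrak H$ with non-resonant exponents. Then the energies of the iteration (1) satisfy*

$$\lim_{n\to\infty}E_n>\lambda_1 .$$

*Proof.* Suppose $e_n\to0$. All iterates are Slater functions with the same exponents, and the number $\eta$ of Lemma 4 does not depend on the polynomials. After discarding finitely many steps we may therefore assume $e_0\le\eta\le1$. Take $C_1$ and $C_2$ from Lemmas 4 and 5 with $\psi=\psi_0$, and put $\Theta=\max(2,9C_2^2)$.

We show by induction that $u_n\ne0$ and $|\theta_n|\le\Theta(n+1)^M$. Suppose that this holds for all smaller indices. By (12), the function $\kappa_0\cdots\kappa_{n-1}u_n$ has the form (8), with $n+1$ factors, and (9) is satisfied. Hence

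$$\kappa_0\cdots\kappa_{n-1}\|u_n\|_g\ge\big(\Theta^{-C_1}(n+1)^M\big)^{n+1},\qquad Q(u_n)\le C_2\Theta^{1/2}(n+1)^M\|u_n\|_g^2. \tag{27}$$

Thus $u_n\ne0$, and (15) gives

$$|\theta_n|\le3C_2\Theta^{1/2}(n+1)^M\le\Theta(n+1)^M.$$

This completes the induction.

The left side of the first inequality (27) equals $h_0\cdots h_{n-1}\|u_0\|_g$. So (19) holds with $\mu=M\ge2$, and Theorem 1 gives a contradiction.

For example, take helium, with $g=|x_1|\,|x_2|\,|x_1-x_2|$ and $\psi_0=e^{-\alpha(|x_1|+|x_2|)}$. The theorem applies to every $\alpha>0$ with $\alpha^2\ne-\lambda_1$. This includes both customary choices, $\alpha=2$ and $\alpha=27/16$, since $-4<\lambda_1<-(27/16)^2$.

**7. The hydrogen atom and a bounded scaling.** We first show that one-electron atoms must be excluded from Theorem 2.

THEOREM 3. *Let $H=-\frac12\Delta-Z/r$ on $L^2(\mathbb R^3)$, with $Z>0$, and let $g=r=|x|$. Suppose $\psi_0=P(x,r)e^{-\alpha r}$, where $P$ is a polynomial and $\alpha>0$, and suppose $E_0<-Z^2/8$. Then $E_n-\lambda_1=O(n^{-c})$ for some $c>0$.*

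*Proof.* Here $\lambda_1=-Z^2/2$, and the hypothesis says $e_0<\gamma$. If the iteration terminates, it does so at $\lambda_1$. Suppose that it does not.

If $P$ is homogeneous of degree $j$, then

$$\tfrac12r(-\Delta+\alpha^2)(Pe^{-\alpha r})=\big\{\alpha(j+1)P-\tfrac12r\Delta P\big\}e^{-\alpha r},$$

and $r\Delta P$ has lower degree. The operator on the left is symmetric for $(\cdot,\cdot)_g$, and on the functions of degree at most $k$ its greatest characteristic value is $\alpha(k+1)$. For such functions, therefore,

$$\|\nabla f\|^2+\alpha^2\|f\|^2\le2\alpha(k+1)\|f\|_g^2 .$$

Each step raises the degree by at most one, so $Q(u_n)\le C(n+1)\|u_n\|_g^2$. By (13) and (16), $\|u_n\|_g^2\le(\delta_n^{1/2}+\delta_n)Q(u_n)^{1/2}$. Hence

$$\|u_n\|_g^2\le C(n+1)\delta_n .$$

Put $\chi=(1-\pi)\psi_n$. By Hardy's inequality and the gap, $\|\chi\|_g^2\le C\|\chi\|_H^2=Ce_n$. Consequently

$$(1-e_0/\gamma)\,e_n\le\langle\chi,(H-E_n)\psi_n\rangle\le\|\chi\|_g\|u_n\|_g\le Ce_n^{1/2}\|u_n\|_g .$$

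Thus $e_n\le C(n+1)\delta_n$, that is, $e_{n+1}\le\big(1-c/(n+1)\big)e_n$. The theorem follows.

The proof of Theorem 2 used the growth of $g$ at infinity. A pole of $g$ at a negative distance has the same effect.

THEOREM 4. *Consider an atom with $N\ge1$ electrons and a nucleus of charge $Z$ at the origin. Let $\mathfrak H=L^2$, with $\lambda_1$ isolated as before. Let*

$$g=\prod_a\frac{r_a}{1+br_a},\qquad\psi_0=\exp\Big(-\alpha\sum_i|x_i|\Big),\qquad b>0,\quad\alpha>0,$$

*and, if $N=1$, suppose $\alpha\ne Z$. Then $\lim E_n>\lambda_1$.*

*Proof.* We establish the conclusions of Lemmas 4 and 5, with $2$ in place of $M$ there and in (9). We take $\psi=\psi_0$, with $E_0$ its energy and all $E_j$ in $[\lambda_1,E_0]$.

Introduce the bounded variables $y_a=1/(1+br_a)$ and $\xi_a=y_a\ell_ax$. The factor $g_a=r_ay_a$ equals $(1-y_a)/b$. Also $g_a/r_a=y_a$, and $g_a\nabla r_a$ is linear in $\xi_a$. By (6), the functions $f=P(y,\xi)\psi_0$, with $P$ a polynomial, form a trial space. On it $gH$ acts as a differential operator of order two in $(y,\xi)$ with polynomial coefficients.

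For fixed $\rho\ge1$, this operator multiplies the weighted coefficient sum $[P]_\rho$ by at most $C_\rho(1+\deg P)^2$, and it raises the degree by a bounded amount. If $\rho$ is large and fixed, then $\|f\|$, $\|Hf\|$ and $\sup|\nabla f|$ are at most $C(1+\deg P)^2[P]_\rho$. This supplies the upper bounds used in the two lemmas. It remains to find a point in a fixed bounded set at which the product (8) satisfies $|f|\ge\Theta^{-Cn}n^{2n}$.

Choose $\omega\in\Omega$ at which one distance $r_*$ is strictly greatest. On the ray $t\omega$ the variables are rational functions of $t$, and the pole nearest to zero is $t_*=-1/(br_*(\omega))$. On this ray,

$$\frac{(H-E_0)\psi_0}{\psi_0}=-\frac{N\alpha^2}2-E_0+\frac1t\Big\{\sum_i\frac{\alpha-Z}{|\omega_i|}+\sum_{i<j}\frac1{|\omega_i-\omega_j|}\Big\}.$$

We can arrange that this does not vanish at $t_*$. For $N\ge2$, take two of the $\omega_i$ close together. For $N=1$ and $|\omega|=1$, the expression is $(\alpha-Z)(1/t-\alpha)$, which has no negative zero.

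Near $t_*\omega$ give all the distances the negative sign. This agrees with continuation in $t$ and preserves (6). After the first factor in (8), $f/\psi_0$ has a simple pole on $1+br_*=0$. Each further factor raises the order of the pole from $k$ to $k+3$, through the term $-\frac12g\Delta$. It multiplies the leading coefficient at $t_*\omega$ by $\pm k(k+1)$ times a fixed non-zero constant. Hence, after $n$ factors, the rational function

$$W(t)=(1-t/t_*)^{3n-2}\,(f/\psi_0)(t\omega)$$

satisfies $|W(t_*)|\ge c^nn^{2n}$.

Fix $t_1>|t_*|$ so that the disc $|t|\le t_1$ contains no other pole of the variables. Then $W$ is holomorphic on this disc, and the coefficient estimate gives $|W|\le\Theta^{Cn}n^{2n}$ on its boundary. The two-constants theorem, applied at $t_*$, gives $t\in[t_1/4,t_1/2]$ with $|f(t\omega)|\ge\Theta^{-Cn}n^{2n}$. The conclusions of Lemmas 4 and 5 follow as before.

The induction in the proof of Theorem 2 now applies from the first step, with $1+e_0+e_0^{1/2}$ in place of the factor $3$ and with $\Theta$ chosen accordingly. It shows that the iteration does not terminate and that (19) holds with $\mu=2$. Theorem 1 completes the proof.
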